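\documentclass[11pt]{article}
\usepackage{times,amsmath,amsthm,amssymb,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{coro}{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Embed}{\textsc{Embed}}
\newcommand{\bdet}{\beta_{\mathrm{det}}}
\newcommand{\brand}{\beta_{\mathrm{rand}}}

\begin{document}
\title{Deterministic Online Embeddings of Permanent Virtual Networks with Congestion Optimal up to an Additive Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A provider of virtual networks (VNets) has to accept or decline each request without knowing the later ones. Even, Medina, Schaffrath and Schmid showed that it can earn half of the fractional offline optimum with congestion $O(\log(mBC))$. Here the network has $m$ edges with capacities in $[1,C]$, and requests are permanent, with benefits in $[1,B]$ and bandwidth parameters at least $1$.

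This article determines the trade-off between benefit and congestion in that model. For every $\alpha\ge1$, the least congestion with which a deterministic algorithm earns a $1/\alpha$ fraction of the optimum is
\[
\log_{1+\alpha}(mB)+\frac{\ln C}{\alpha},
\]
up to an additive error of at most $5$. The algorithm handles all the traffic and routing models of Even et al., with one call per request to an exact min-cost embedding oracle. For fixed $\alpha>1$ and $C=(mB)^{o(1)}$, we also determine the optimal congestion of randomized algorithms up to a factor $1+o(1)$. For example, with ratio $2$, unit capacities and $B=m^\omega$, randomization lowers the leading constant exactly when $\omega>2/(3\ln3-2)\approx1.543$.
\end{abstract}

\section{Introduction}

Network virtualization lets many customers share one physical network, called the \emph{substrate}. Each customer asks for a \emph{virtual network (VNet)} that connects some terminals with guaranteed bandwidth. The provider decides whether to admit the request and, if so, where to reserve the bandwidth. Both decisions are final, and both are made before the next request is seen.

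Without restrictions on the requests, one early commitment can block far more valuable later ones. The provider can protect itself by installing more capacity than an offline planner would need. This article asks how much more capacity is required to earn a prescribed fraction of the offline optimum.

\subsection{VNet Specification and Service Models}

We use the service models of Even, Medina, Schaffrath and Schmid~\cite{EMSS}.

\paragraph{Traffic}
A \emph{customer-pipe} request names one traffic matrix. A \emph{hose} request bounds what each terminal sends and receives, and every matrix within these bounds must be supported. An \emph{aggregate ingress} request bounds only the total traffic entering the VNet.

\paragraph{Routing}
\emph{Multipath routing} splits the traffic of a pair of terminals among paths in fixed proportions. \emph{Single path routing} gives each pair one path. \emph{Tree routing} further requires these paths to lie in one tree.

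\paragraph{Duration and Benefit}
A request pays its benefit only if it is served in full. Requests are permanent, except in Section~\ref{sec:dur}.

\subsection{Previous Work}

Awerbuch, Azar and Plotkin~\cite{AAP} used exponential edge prices for online admission of virtual circuits and proved logarithmic upper and lower bounds. Buchbinder and Naor~\cite{BN06,BN09} developed the primal-dual scheme for online packing. For circuits with unit demands and unit benefits, they obtained ratio $1$ with logarithmic congestion.

The closest work is~\cite{EMSS}, whose main theorem gives ratio $2$ with congestion $O(\log(mBC))$ for VNets. If every positive reservation is at least $1$, their explicit bound is at most $\log_2(1+3mBC)$. Multipath embeddings can have smaller reservations. Even and Medina~\cite{EM} handle these by deleting thin flow paths and rescaling the others. For two-terminal requests they obtain ratio $3/2$ with congestion $2\log_2(1+12m^4BC)$. Recently, Li et al.~\cite{LSTM} obtained ratio $1+\eta$, again with congestion a logarithm to base $2$, for routing with backup paths.

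Trade-offs between capacity and competitive ratio have also been studied for unsplittable flow~\cite{AR} and multi-unit combinatorial auctions~\cite{BGN,BG,HK}. Sharp constants are known for some simpler problems. These include deterministic and randomized $k$-search, which has a single resource~\cite{LPS}, load balancing with restricted assignments~\cite{ANR}, and fractional hypergraph matching~\cite{TU}. We know of no earlier result that determines the leading constant of the congestion for all-or-nothing packing with many resources.

\subsection{Our Contribution}

For permanent requests and every ratio $\alpha\ge1$, we determine the optimal deterministic congestion up to an additive constant (Theorem~\ref{thm:main}). With an exact oracle, the bounds compare as follows.
\begin{center}
\begin{tabular}{lcl}
\hline
 & ratio & congestion\\
\hline
\cite{EMSS} (reservations $\ge1$) & $2$ & $\log_2(1+3mBC)$\\
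this article & $2$ & $\log_3(mB)+\frac12\ln C+3$\\
this article & $1$ & $\log_2(mB)+\ln C+5$\\
this article & $\alpha$ & $\log_{1+\alpha}(mB)+\frac1\alpha\ln C+5$\\
our lower bound & $\alpha$ & $\log_{1+\alpha}(mB)+\frac1\alpha\ln C-3$\\
\hline
\end{tabular}
\end{center}
For constant $\alpha$ the order $\log(mBC)$ cannot be lowered, so the gain is in the leading constants, all three of which become optimal. For growing $\alpha$ the parameters behave differently: the capacity term falls like $1/\alpha$, and the other two like $1/\log\alpha$. In particular, with a constant congestion $\beta>5$, the ratio depends only logarithmically on $C$.

For fixed $\alpha>1$ we also give a randomized algorithm, and we show that its leading constant is optimal when $C=(mB)^{o(1)}$ (Theorem~\ref{thm:rand}). With unit capacities, randomization improves the leading constant only once $B$ exceeds an explicit power of $m$.

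The LP formulation and the use of oracles come from~\cite{BN09,EMSS}, and multiplicative updates of the form $1+\theta a$ are standard~\cite{GK}. Like~\cite{EM}, we delete and rescale flow paths. We choose the deleted paths by price, so that the cost saved pays for the rescaling. The randomized algorithm raises all prices together while a request waits for an exponential clock. Our deterministic adversary extends the rising prices of $k$-search~\cite{LPS} to sets of edges. The randomized lower bound combines the usual averaging over prefixes~\cite{AAP,BN09} with a Poisson-type tail estimate for random sets.

\subsection{Article Organization}

Section~\ref{sec:problem} defines the problem and Section~\ref{sec:main} states the results. Section~\ref{sec:frame} gives the algorithms under one structural assumption, which Section~\ref{sec:app} verifies for all service models. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:disc} lists what remains open.

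\section{Problem Definition}\label{sec:problem}

The substrate is an undirected graph $G=(V,E)$ with $m$ edges and capacities $c_e\in[1,C]$. Requests $r_1,r_2,\dots$ arrive one at a time. Request $r_j$ specifies terminals, a traffic model, a routing model and a benefit $b_j\in[1,B]$. Different requests may use different models. All nonzero traffic parameters (matrix entries, hose bounds and the aggregate ingress) are at least $1$. An ordered pair of distinct terminals is \emph{active} if traffic between them is allowed. Every request has an active pair.

An \emph{embedding} gives each active pair a set of simple paths with weights summing to $1$, as permitted by the routing model. Its \emph{reservation} $u_e$ on edge $e$ is the largest load that an allowed traffic pattern puts on $e$. The embedding is \emph{valid} if $u_e\le c_e$ for all $e$. Let $\Delta_j$ be the set of reservation vectors of valid embeddings of $r_j$. It is compact and does not contain $0$. As in~\cite{EMSS}, requests with $\Delta_j=\emptyset$ are discarded.

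An online algorithm either rejects $r_j$, or earns $b_j$ by reserving enough bandwidth for an embedding of $r_j$. The \emph{congestion} of $e$ is the total bandwidth reserved on $e$ divided by $c_e$. As in~\cite{EMSS,EM}, only this total is constrained, so a single multipath embedding chosen by the algorithm may exceed a capacity. We write $\ALG$ for the benefit earned. The benchmark $\OPT$ is the best fractional packing of valid embeddings within the original capacities, given by~\eqref{eq:lp} below.

\section{The Main Result}\label{sec:main}

\begin{definition}
An algorithm is \emph{$(\alpha,\beta)$-competitive} if, on every request sequence, $\ALG\ge\OPT/\alpha$ and every edge has congestion at most $\beta$. For a randomized algorithm the sequence is fixed in advance, the benefit is taken in expectation, and the congestion bound must hold for every outcome.
\end{definition}

Let $\bdet=\bdet(\alpha;m,B,C)$ be the infimum of those $\beta$ for which every substrate with these parameters admits a deterministic $(\alpha,\beta)$-competitive algorithm. Define $\brand$ in the same way for randomized algorithms. Running time is not restricted in these definitions.

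\begin{theorem}\label{thm:main}
For all real $\alpha,B,C\ge1$ and every integer $m\ge1$,
\[
-3\;\le\;\bdet-\Bigl(\log_{1+\alpha}(mB)+\frac{\ln C}{\alpha}\Bigr)\;\le\;5 .
\]
The upper bound is attained by an algorithm that does not know $B$ and makes one call per request to an exact min-cost embedding oracle. The lower bound holds on a star.
\end{theorem}

For randomized algorithms, the role of $\log_{1+\alpha}(mB)$ is played by
\[
R=\inf_{0<\theta\le\alpha}f(\theta),\qquad
f(\theta)=\frac{\ln m+(\theta/\alpha)\ln B}{\ln(1+\theta)} .
\]
Note that $\frac1\alpha\ln(mB)\le R\le f(\alpha)=\log_{1+\alpha}(mB)$.

\begin{theorem}\label{thm:rand}
Fix $\alpha>1$.
\begin{enumerate}
\item[(i)] As $L=\ln(mBC)\to\infty$, we have $\brand\le R+\frac1\alpha\ln C+O(\sqrt L\log L)$.
\item[(ii)] As $mB\to\infty$, we have $\brand\ge(1-o(1))R$, even on stars with unit capacities.
\end{enumerate}
Hence $\brand=(1+o(1))R$ if $C=(mB)^{o(1)}$.
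\end{theorem}

Let $\varphi(q)=q\ln q-q+1$. This function increases on $[1,\infty)$, and $\varphi(1)=0$.

\begin{coro}
Fix $\alpha>1$ and $\omega\ge0$, and let $C=1$, $B=m^\omega$ and $m\to\infty$. Then $\brand/\bdet$ tends to $1$ if $\omega\le\alpha/\varphi(1+\alpha)$, and to a smaller limit otherwise.
\end{coro}
\begin{proof}
By the two theorems the limit is $R/f(\alpha)$, which does not depend on $m$. The derivative $f'(\theta)$ has the sign of $\omega\varphi(1+\theta)/\alpha-1$. So $R=f(\alpha)$ exactly when $\omega\varphi(1+\alpha)\le\alpha$.
\end{proof}

The upper bounds are proved in Sections~\ref{sec:frame} and~\ref{sec:app}, and the lower bounds in Section~\ref{sec:lower}.

\section{A Framework for Online Embeddings}\label{sec:frame}

This section uses only the following property of the service models.

\begin{definition}
Request $r_j$ has the \emph{detour property} if, for all $u\in\Delta_j$ and $X\subseteq E$ with $\eps=\sum_{e\in X}u_e<1$, it can be fully served by reserving $u_e/(1-\eps)$ on each $e\notin X$ and nothing on $X$.
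\end{definition}

\subsection{LP Formulation}

The benchmark is the following supremum over finitely supported $y\ge0$:
\begin{equation}\label{eq:lp}
\OPT=\sup\Bigl\{\sum_j\sum_{u\in\Delta_j}b_jy_{j,u}\;:\;
\sum_{u}y_{j,u}\le1\ \ \forall j,\quad
\sum_{j,u}y_{j,u}u_e\le c_e\ \ \forall e\Bigr\}.
\end{equation}
Call $(p,z)\ge0$ a \emph{cover} if $z_j+\sum_ep_eu_e/c_e\ge b_j$ for all $j$ and $u\in\Delta_j$. Multiplying these inequalities by $y_{j,u}$ and summing shows that every cover satisfies
\begin{equation}\label{eq:dual}
\OPT\le\sum_ep_e+\sum_jz_j .
\end{equation}

\subsection{Generic Algorithm}\label{sec:generic}

Our algorithms keep a weight $w_e>0$ for each edge. Let $W=\sum_ew_e$, and let the \emph{cost} of $u$ be $\gamma(u)=\sum_ew_eu_e/c_e$. For valid $u$ we have $0<\gamma(u)\le W$. The \emph{oracle} returns a $u\in\Delta_j$ of least cost, and $\gamma_j$ denotes that cost.

Weights change only through the following procedure. It has a growth parameter $\theta>0$, and throughout we write $K=2+2\theta$.

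\begin{quote}
$\Embed(u)$:
\begin{enumerate}
\item Let $X=\{e:w_e/c_e>K\gamma(u)\}$, $\eps=\sum_{e\in X}u_e$ and $s=1/(1-\eps)$.
\item For each $e\notin X$, reserve $su_e$ and set $w_e\gets w_e(1+\theta u_e/c_e)^s$.
\end{enumerate}
\end{quote}

\begin{lemma}\label{lem:cost}
For $u\in\Delta_j$, the call $\Embed(u)$ has $\eps\le1/2$, serves $r_j$ fully, and increases $W$ by at most $\theta\gamma(u)$.
\end{lemma}
\begin{proof}
Write $\gamma=\gamma(u)$. The edges of $X$ contribute at least $K\eps\gamma$ to $\gamma$. Hence $\eps\le1/K\le1/2$, and the detour property applies. The other edges contribute at most $(1-K\eps)\gamma\le e^{-K\eps}\gamma$. Since $0\le s-1\le2\eps$, the mean value theorem gives, for $a\in[0,1]$,
\[
(1+\theta a)^s-1\le s(1+\theta)^{s-1}\theta a\le e^{(1+\theta)(s-1)}\theta a\le e^{K\eps}\theta a .
\]
So $W$ increases by at most $e^{K\eps}\theta\sum_{e\notin X}w_eu_e/c_e\le\theta\gamma$.
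\end{proof}

The next lemma is the source of the two different logarithms in Theorem~\ref{thm:main}. Once a weight is large, its edge receives only small reservations, and small reservations raise the weight faster per unit of load.

\begin{lemma}\label{lem:load}
Let $\Gamma>0$ and $H\ge1$, and let the initial weight of $e$ be $w_0\le\theta\Gamma$. Suppose that every call $\Embed(u)$ that reserves bandwidth on $e$ starts with $\gamma(u)\le\Gamma$ and $w_e\le KH\Gamma$. Then these calls put congestion at most
\[
\log_{1+\theta}\frac{2\theta\Gamma}{w_0}+\frac{\ln H+1+\ln(3+2/\theta)}{\theta}
\]
on $e$. The condition on $w_e$ follows from the one on $\gamma(u)$ if $H=C$.
\end{lemma}
\begin{proof}
The last sentence holds because $e\notin X$ in every such call. Let $D=\theta\Gamma$. A call with $a=u_e/c_e$ adds congestion $sa$ and changes the weight from $w$ to $w'=w(1+\theta a)^s$. No weight ever decreases, so Lemma~\ref{lem:cost} gives $w'-w\le D$.

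First consider the calls with $w\le D$. Since $1+\theta a\ge(1+\theta)^a$, we have $sa\le\log_{1+\theta}(w'/w)$. Also $w'\le2D$. By telescoping, these calls contribute at most $\log_{1+\theta}(2D/w_0)$.

For the calls with $w>D$, Bernoulli's inequality gives
\[
\theta sa\le\frac{w'-w}{w}=\frac{w'-w}{w'}+\frac{(w'-w)^2}{ww'}
\le\ln\frac{w'}{w}+D\Bigl(\frac1w-\frac1{w'}\Bigr).
\]
The right side telescopes. The first $w$ exceeds $D$ and the last $w'$ is at most $KH\Gamma+D$. The sum is therefore at most $\ln(1+KH/\theta)+1\le\ln H+\ln(3+2/\theta)+1$.
\end{proof}

\begin{algorithm}[ht]
\caption{The deterministic algorithm for ratio $\alpha\ge1$.}\label{alg:det}
Set $\theta=\alpha$ and $w_e=\alpha/m$ for all $e$. For each request $r_j$:
\begin{enumerate}
\item Obtain $u$ and $\gamma_j$ from the oracle.
\item If $\gamma_j<b_j$, accept $r_j$ and call $\Embed(u)$.
\item Otherwise, if $r_j$ is the first request to fail this test, accept it, reserve $u$, and leave the weights unchanged.
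\item Otherwise reject $r_j$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:det}
If all requests have the detour property, Algorithm~\ref{alg:det} is $(\alpha,\beta)$-competitive with
\[
\beta=1+\log_{1+\alpha}(2mB)+\frac{\ln C+1+\ln(3+2/\alpha)}{\alpha}.
\]
This exceeds $\log_{1+\alpha}(mB)+\frac1\alpha\ln C$ by less than $5$, and by less than $3$ if $\alpha\ge2$.
\end{theorem}
\begin{proof}
If no request fails the test in Step~2, all requests are accepted and $\ALG\ge\OPT$. Otherwise let $A$ be the set of requests accepted in Step~2. Step~3 earns at least $1$, so $\ALG\ge1+\sum_{j\in A}b_j$.

Let $p$ be the final weights. Put $z_j=b_j-\gamma_j$ for $j\in A$, and $z_j=0$ otherwise. Since weights never decrease, $(p,z)$ is a cover. By~\eqref{eq:dual} and Lemma~\ref{lem:cost},
\[
\OPT\le\alpha+\sum_{j\in A}\bigl(b_j+(\alpha-1)\gamma_j\bigr)
\le\alpha\Bigl(1+\sum_{j\in A}b_j\Bigr)\le\alpha\,\ALG .
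\]
For the congestion, apply Lemma~\ref{lem:load} with $\Gamma=B$, $H=C$ and $w_0=\alpha/m$, and add $1$ for Step~3. The additive excess decreases with $\alpha$. It equals $3+\ln5<5$ at $\alpha=1$ and is below $2.83$ at $\alpha=2$.
\end{proof}

\subsection{A Randomized Algorithm}

We now split the growth of the prices into two parts. Edge weights grow with parameter $\theta$, as before. In addition, a clock $t$ scales all weights, so that the price of $e$ is $e^{\kappa t}w_e$. A request waits for a random time, and it is rejected if its price reaches its benefit first.

\begin{algorithm}[ht]
\caption{The randomized algorithm, with parameters $\alpha_0,\theta,\eta$.}\label{alg:rand}
Set $\kappa=\alpha_0-\theta$, $t=0$ and $w_e=\eta/m$ for all $e$. For each request $r_j$:
\begin{enumerate}
\item If $We^{-\theta t}>1$, reject $r_j$.
\item Otherwise obtain $u$ and $\gamma_j$ from the oracle. If $e^{\kappa t}\gamma_j\ge b_j$, reject $r_j$.
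\item Otherwise let $t^*$ solve $e^{\kappa t^*}\gamma_j=b_j$ (with $t^*=\infty$ if $\kappa=0$), and draw an exponential variable $\tau$ with mean $\gamma_j/W$.
\begin{enumerate}
\item If $t+\tau<t^*$, set $t\gets t+\tau$, accept $r_j$ and call $\Embed(u)$.
\item Otherwise set $t\gets t^*$ and reject $r_j$.
\end{enumerate}
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:randalg}
Let $\alpha_0\ge1$, $0<\theta\le\alpha_0$ and $0<\eta\le\min\{\theta,1/3\}$. If all requests have the detour property, Algorithm~\ref{alg:rand} is $\bigl(\frac{\alpha_0}{1-2\eta},\beta\bigr)$-competitive with
\[
\beta=\frac{\ln m+(\theta/\alpha_0)\ln B}{\ln(1+\theta)}+\frac{\ln C}{\alpha_0}
+\frac{\ln(2\theta/\eta)}{\ln(1+\theta)}+\frac{1+\ln(3+2/\theta)}{\theta}.
\]
\end{theorem}
\begin{proof}
For a given request, let $t,W$ be the values on arrival and $t',W'$ the values after it is processed.

\emph{Congestion.} Let $\lambda=\theta/\alpha_0$, so that $(1-\lambda)\theta=\lambda\kappa$. A minimum is at most a weighted geometric mean, so for $Y>0$,
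\[
\min\{e^{\theta t'},Ye^{-\kappa t'}\}\le(e^{\theta t'})^{1-\lambda}(Ye^{-\kappa t'})^\lambda=Y^\lambda .
\]
When $r_j$ is accepted, $\gamma_j\le W\le e^{\theta t'}$ and $\gamma_j\le Be^{-\kappa t'}$. Hence $\gamma_j\le B^\lambda$. An edge $e\notin X$ has $w_e\le W\le e^{\theta t'}$ and $w_e\le KC\gamma_j\le KCBe^{-\kappa t'}$. Hence $w_e\le KC^\lambda B^\lambda$. Lemma~\ref{lem:load} with $\Gamma=B^\lambda$, $H=C^\lambda$ and $w_0=\eta/m$ gives the bound $\beta$ for every outcome.

\emph{One request.} Condition on the past, and suppose that $r_j$ reaches Step~3; otherwise nothing changes. Let $\chi$ be the indicator of acceptance and let $\nu=W/\gamma_j$. For each of the functions $g(y)=e^{-\theta y}$ and $g(y)=e^{\kappa y}$,
\begin{equation}\label{eq:clock}
W\bigl(\Ex[g(t')]-g(t)\bigr)=W\int_t^{t^*}g'(y)e^{-\nu(y-t)}\,dy=\gamma_j\,\Ex[\chi\,g'(t')].
\end{equation}
The first equality uses the tail of $\tau$, and the second uses its density. Lemma~\ref{lem:cost} gives $W'\le W+\theta\gamma_j\chi$.

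Taking $g(y)=e^{-\theta y}$ in~\eqref{eq:clock} yields
\[
\Ex[W'e^{-\theta t'}]\le W\,\Ex[e^{-\theta t'}]+\theta\gamma_j\,\Ex[\chi e^{-\theta t'}]=We^{-\theta t}.
\]
So $We^{-\theta t}$ is a nonnegative supermartingale that starts at $\eta$. By Ville's maximal inequality, the probability that it ever exceeds $1$ is at most $\eta$.

Now let $\pi_j=e^{\kappa t'}\gamma_j$ and $z_j=\chi(b_j-\pi_j)\ge0$. Taking $g(y)=e^{\kappa y}$ yields
\[
\Ex[W'e^{\kappa t'}]-We^{\kappa t}\le(\kappa+\theta)\,\Ex[\chi\pi_j]=\alpha_0\,\Ex[\chi\pi_j].
\]
Since $\pi_j\le b_j$ and $\alpha_0\ge1$, it follows that
\begin{equation}\label{eq:step}
\Ex[W'e^{\kappa t'}+z_j]-We^{\kappa t}\le\alpha_0\,\Ex[\chi b_j].
\end{equation}

\emph{Benefit.} Put $z_j=0$ for requests that do not reach Step~3. Let $p_e$ be the final value of $e^{\kappa t}w_e$, and let $\Psi=\sum_ep_e+\sum_jz_j\ge0$. Summing~\eqref{eq:step} gives $\Ex[\Psi]\le\eta+\alpha_0\Ex[\ALG]$.

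With probability at least $1-\eta$, Step~1 never rejects. In that event $(p,z)$ is a cover: prices never decrease, every rejected request has $e^{\kappa t'}\gamma_j\ge b_j$, and every accepted one has $z_j+e^{\kappa t'}\gamma_j=b_j$. The sequence is fixed, so $\OPT$ is not random, and~\eqref{eq:dual} gives
\[
(1-\eta)\OPT\le\Ex[\Psi]\le\eta+\alpha_0\Ex[\ALG].
\]
A nonempty sequence has $\OPT\ge1$. Hence $(1-2\eta)\OPT\le\alpha_0\Ex[\ALG]$.
\end{proof}

\subsection{Requests with Durations}\label{sec:dur}

Suppose that $r_j$ is active during a set $T_j$ of at most $T$ time units, revealed on arrival, and that $b_j\in[1,B]$ is its total benefit. Capacities and congestion now apply to each time unit separately. Suppose also that every valid embedding uses at most $d$ edges. The case $T=1$ of the next theorem lets $d$ replace $m$ for permanent requests, at a small loss.

\begin{theorem}\label{thm:dur}
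Let $\theta\ge1$ and $0<\eta\le1$, let $d$ and $T$ be known, and assume the detour property. There is a deterministic algorithm with ratio $(1+\eta)\theta$ and congestion at most $\log_{1+\theta}(dTB/\eta)+\frac1\theta\ln C+5$.
\end{theorem}
\begin{proof}
Keep a weight $w_{e,t}$ for every edge and time unit, initially $w_0=\eta/(dT)$. For request $r_j$, call the oracle with $w_e=\sum_{t\in T_j}w_{e,t}$, and accept if and only if $\gamma_j<b_j+\eta$. On acceptance run $\Embed$, and apply its factor for $e$ to every $w_{e,t}$ with $t\in T_j$.

Let $p_{e,t}$ be the final value of $w_{e,t}-w_0$, and let $z_j=\max\{0,b_j+\eta-\gamma_j\}$. Subtracting $w_0$ lowers the cost of a valid embedding by at most $\eta$. So $(p,z)$ is a cover for the LP that has one capacity constraint per pair $(e,t)$. By Lemma~\ref{lem:cost}, an accepted request adds at most
$\theta\gamma_j+z_j\le\theta(b_j+\eta)\le(1+\eta)\theta b_j$
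to its value, and a rejected request adds nothing.

The proof of Lemma~\ref{lem:load} applies to each $w_{e,t}$ with $\Gamma=2B$ and $H=C$, because $w_{e,t}\le w_e$ and one call raises $w_{e,t}$ by at most $\theta\Gamma$. The stated bound follows from $\log_{1+\theta}(4\theta)\le2$ and $1+\ln5<3$.
\end{proof}

\subsection{Approximate Oracles}

A \emph{$\rho$-approximate} oracle returns a valid embedding whose cost $\gamma_j$ is at most $\rho$ times the minimum. Given such an oracle, run Algorithm~\ref{alg:det} with $\theta=\alpha/\rho$, the same initial weights, and the test $\gamma_j<\rho b_j$.

\begin{theorem}\label{thm:apx}
Assume the detour property. The modified algorithm has ratio $\alpha$ and congestion at most $1+\log_{1+\theta}(2mB)+\frac1\theta\bigl(\ln C+1+\ln(3+2/\theta)\bigr)$, where $\theta=\alpha/\rho$.
\end{theorem}
\begin{proof}
Follow the proof of Theorem~\ref{thm:det} with $z_j=b_j-\gamma_j/\rho$ for $j\in A$. Every valid embedding of $r_j$ costs at least $\gamma_j/\rho$, so we again have a cover. A request in $A$ contributes $\theta\gamma_j+z_j=b_j+(\alpha-1)\gamma_j/\rho\le\alpha b_j$. For the congestion, use Lemma~\ref{lem:load} with $\Gamma=\rho B$.
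\end{proof}

\section{Application to VNet Service Models}\label{sec:app}

\begin{lemma}\label{lem:detour}
Customer-pipe, hose and aggregate ingress requests have the detour property under multipath, single path and tree routing.
\end{lemma}
\begin{proof}
We use two facts about the reservation $u_e$.
\begin{enumerate}
\item[(a)] It is at least the total weight of the paths through $e$ of any one active pair. Indeed, some allowed pattern sends at least one unit between that pair.
\item[(b)] It is a monotone and positively homogeneous function of the weights of the paths through $e$. Indeed, it is a maximum of nonnegative linear forms in these weights.
\end{enumerate}
Let $\eps=\sum_{e\in X}u_e<1$. Under single path or tree routing, (a) shows that every used edge has $u_e\ge1$. So the embedding avoids $X$, and nothing has to change.

Under multipath routing, (a) shows that the paths of any one pair that meet $X$ have total weight at most $\eps$. Delete them, and rescale the remaining paths of each pair to total weight $1$. Each weight grows by a factor of at most $1/(1-\eps)$. By (b), the new reservation is at most $u_e/(1-\eps)$ outside $X$ and is zero on $X$.
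\end{proof}

The oracles are those of~\cite{EMSS}, with cost $w_e/c_e$ per unit of bandwidth on $e$. For multipath routing they are linear programs (see~\cite{ER} for the hose model). For aggregate ingress with tree routing the oracle is a Steiner tree computation, and Theorem~\ref{thm:apx} allows an approximate one. For hose requests with single path or tree routing the oracle is an exhaustive search, as in~\cite{EMSS}.

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:main} and~\ref{thm:rand}]
The deterministic bound follows from Theorem~\ref{thm:det} and Lemma~\ref{lem:detour}.

For the randomized bound, let $\theta_1$ minimize $f$ on $[L^{-1/2},\alpha]$. The function $1/\ln(1+\theta)$ decreases, and $1\le\theta/\ln(1+\theta)\le1+\theta/2$. So raising a smaller $\theta$ to $L^{-1/2}$ increases $f$ by at most $\sqrt L/2$, and $f(\theta_1)\le R+\sqrt L/2$.

Apply Theorem~\ref{thm:randalg} with $\eta=1/L$, $\alpha_0=(1-2\eta)\alpha$ and $\theta=(1-2\eta)\theta_1$. Its hypotheses hold for large $L$, and the ratio is $\alpha$. By concavity, $\ln(1+\theta)\ge(1-2\eta)\ln(1+\theta_1)$. Hence the first two terms of $\beta$ sum to at most
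\[
\frac{f(\theta_1)+\frac1\alpha\ln C}{1-2\eta}\le R+\frac{\ln C}{\alpha}+O(\sqrt L).
\]
The last two terms are $O(\sqrt L\log L)$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

The substrate is a star with $m$ edges of capacity $C$. For $\emptyset\ne S\subseteq E$, $a\in[1/C,1]$ and $b\in[1,B]$, let $(S,a,b)$ be the customer-pipe request of benefit $b$ in which the center sends $aC$ to the leaf of each edge in $S$. In every routing model it has one embedding, which adds congestion $a$ to each edge of $S$. An aggregate ingress request with the same terminals and ingress $aC$ would serve equally well.

\subsection{Deterministic Algorithms}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Fix a deterministic algorithm with ratio $\alpha$, and let $q=1+\alpha\ge2$. Define $k_0=1$ and $k_{i+1}=\lceil qk_i\rceil$. Then
\[
2^i\le k_i\le1+q+\dots+q^i<2q^i .
\]
Let $h$ be the largest index with $k_h\le m/2$, or let $h=0$ if $m=1$. Since $m/2<k_{h+1}<2q^{h+1}$, we have $h>\log_qm-3$.

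The adversary keeps a price $p_e$ for each edge, initially $1/k_h$. Let $P=\sum_ep_e$, and let $P_0$ be its initial value. Thus $P_0\ge2$ if $m\ge2$. An edge is \emph{cheap} if $p_e<1$. Cheap prices always have the form $1/k_i$ with $i\ge1$.

\emph{A round.} As long as all prices are at most $BC$, the adversary forms the following batch.
\begin{enumerate}
\item Sort the cheap edges by nonincreasing price. Cut the list into consecutive blocks, closing a block as soon as its total price is at least $1$. Ignore the remainder, whose price is below $1$. Each block $S$ gives the request $(S,1,1)$.
\item Each edge with $1\le p_e\le B$ gives the request $(\{e\},1,p_e)$.
\item Each edge with $p_e>B$ gives $\lceil p_e/B\rceil$ copies of $(\{e\},B/p_e,B)$.
\end{enumerate}
The requests are presented one by one until the algorithm accepts one, which ends the round. If it accepts a block, each price $1/k_i$ in the block becomes $1/k_{i-1}$. These prices grow by a factor of at least $q$, so $P$ grows by at least $\alpha$. If it accepts a request $(\{e\},a,b)$ of the other two kinds, $p_e$ grows by $\alpha b$. Thus at all times
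\begin{equation}\label{eq:inv}
\alpha\,\ALG\le P-P_0 .
\end{equation}

\emph{Some request is accepted.} A block of equal prices has price exactly $1$. Any other block, ending with price $1/k_i$, has price below $1+1/k_i$ and contains the first edge of price $1/k_i$ in the list. There is at most one such block for each $i$, and $\sum_{i\ge1}1/k_i\le1$. So the number of blocks exceeds the total price of the cheap edges minus $2$. On each remaining edge, a fractional solution earns exactly $p_e$.

Hence the batch alone has optimum greater than $P-2\ge P-P_0$ if $m\ge2$. If $m=1$ there are no cheap edges, and its optimum is $P>P-P_0$. By~\eqref{eq:inv}, rejecting the whole batch would give $\OPT>\alpha\,\ALG$.

\emph{Congestion.} Every round increases $P$ by at least $1$, so eventually some edge $e$ has $p_e>BC$. This edge received congestion $h$ while it was cheap. Let $p'$ be its first price above $B$. It received congestion $\log_qp'$ while its price rose from $1$ to $p'$. Each later step, from price $p$ to $p+\alpha B$, added $B/p\ge\frac1\alpha\ln\frac{p+\alpha B}{p}$. Its congestion is therefore at least
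\[
h+\log_qp'+\frac1\alpha\ln\frac{BC}{p'}
=h+\log_qB+\frac{\ln C}{\alpha}+\Bigl(\frac1{\ln q}-\frac1\alpha\Bigr)\ln\frac{p'}{B}.
\]
The last term is nonnegative because $\ln q\le\alpha$. Together with $h>\log_qm-3$, this proves the bound.
\end{proof}

\subsection{Randomized Algorithms}

Here $C=1$. The first lemma forces the algorithm to accept many requests. We then draw the requests at random, so that the accepted ones must pile up on some edge.

\begin{lemma}\label{lem:avg}
Let $\delta>0$, $D\ge1$, $n=\lfloor(\ln D)/\delta\rfloor$ and $v_i=v_0e^{\delta i}$ with $v_0>0$. Consider a fixed sequence made of phases $0,\dots,n$, where phase $i$ alone has optimum at least $v_i/(1+\delta)$. Let $v_i\xi_i$ be the benefit that an algorithm with ratio $\alpha$ earns in phase $i$, and let $\xi=\sum_i\xi_i$. Then
\[
\Ex[\xi]\ge\frac{\ln D}{(1+\delta)^2\alpha}.
\]
\end{lemma}
\begin{proof}
The guarantee for the prefix ending with phase $i$ gives $\sum_{l\le i}e^{-\delta(i-l)}\Ex[\xi_l]\ge\frac1{(1+\delta)\alpha}$. Summing over $i$ gives $\frac{\Ex[\xi]}{1-e^{-\delta}}\ge\frac{n+1}{(1+\delta)\alpha}$. Finally, $1-e^{-\delta}\ge\delta/(1+\delta)$ and $(n+1)\delta\ge\ln D$.
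\end{proof}

\begin{lemma}\label{lem:tail}
Let $Y$ be a sum of independent Bernoulli variables with means $\pi_j\le\delta<1$ and $\sum_j\pi_j=M$. For every integer $k\ge0$ with $k\delta<M$,
\[
\Pr[Y=k]\ge e^{-M/(1-\delta)}\,\frac{(M-k\delta)^k}{k!}.
\]
\end{lemma}
\begin{proof}
We have $\Pr[Y=k]\ge\prod_j(1-\pi_j)\cdot\sum_{|A|=k}\prod_{j\in A}\pi_j$. The first factor is at least $e^{-M/(1-\delta)}$, since $\ln(1-\pi)\ge-\pi/(1-\pi)$. Choosing $k$ distinct indices in order shows that $k!$ times the second factor is at least $(M-k\delta)^k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rand}(ii)]
Consider a sequence of parameters with $L=\ln(mB)\to\infty$, and an $(\alpha,\beta)$-competitive algorithm for each. By passing to a subsequence, we may assume that $(\ln m)/L\to x$ and $(\ln B)/L\to y=1-x$. Then
\[
\limsup\frac RL\le r:=\inf_{0<\theta\le\alpha}\frac{x+\theta y/\alpha}{\ln(1+\theta)} .
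\]
As $r\ge1/\alpha$, it suffices to prove $\liminf\beta/L\ge r$.

If $x=0$, then $r=1/\alpha$. Fix an edge $e$ and apply Lemma~\ref{lem:avg} with $D=B$ and $v_0=1$, where phase $i$ is the single request $(\{e\},1,v_i)$. Then $\xi$ is at most the congestion of $e$. Letting $\delta\to0$ gives $\beta\ge\frac1\alpha\ln B$, as required. From now on let $x>0$.

\emph{Parameters.} We choose $\theta\in(0,\alpha]$ and $\zeta\in[0,x)$ such that $q=1+\theta$ and $\mu=(y+\zeta)/\alpha$ satisfy
\begin{equation}\label{eq:par}
\mu\varphi(q)=x-\zeta .
\end{equation}
If $y\varphi(1+\alpha)/\alpha\ge x$, take $\zeta=0$ and solve for $\theta$. Otherwise take $\theta=\alpha$ and solve for $\zeta$. A solution exists in both cases by continuity. Since $\zeta=0$ or $\theta=\alpha$,
\[
\mu q\ln q=\mu\varphi(q)+\mu\theta=x+\theta y/\alpha .
\]
Thus $q\mu\ge r$. Fix $q'\in(1,q)$, and then a sufficiently small constant $\delta>0$. Let $N=e^{\zeta L}$, so that $m/N\ge e^{\Omega(L)}$.

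\emph{The input.} There are phases $i=0,\dots,\lfloor\ln(BN)/\delta\rfloor$. Put
\[
v_i=e^{\delta i}/\delta,\qquad b_i=\min\{B,e^{\delta i}\},\qquad p_i=b_i/v_i\in[\delta/N,\delta].
\]
Phase $i$ consists of $m^2$ independent requests $(S,1,b_i)$. Each $S$ contains each edge independently with probability $p_i$, called the \emph{density} of the request. Empty sets are skipped. There are $e^{O(L)}$ requests in total. The \emph{load} of an edge is the number of accepted requests that contain it.

Call an outcome of the input and of the algorithm's coins \emph{good} if the following hold.
\begin{enumerate}
\item[(G1)] No set is empty, and in each phase $i$ each edge lies in at most $(1+\delta)m^2p_i$ sets.
\item[(G2)] Whenever a set $S$ of density $p$ arrives, and for every $\ell$, the set $Q$ of edges with current load exactly $\ell$ satisfies $|S\cap Q|\ge(1-\delta)p|Q|-L^2$.
\end{enumerate}
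Since $mp_i\ge e^{\Omega(L)}$, Chernoff and union bounds show that (G1) fails with probability at most $e^{-\Omega(L^2)}$. In (G2), the set $S$ is independent of the current loads. The inequality is trivial if $p|Q|\le L^2$, and otherwise it fails with probability at most $e^{-\delta^2L^2/2}$. At most $m$ sets $Q$ are nonempty at any time. So an outcome is good with probability $1-e^{-\Omega(L^2)}$.

\emph{Many requests are accepted.} Condition (G1) depends only on the input. Under it, we may give each request of phase $i$ the weight $1/((1+\delta)m^2p_i)\le1$, which is feasible and earns $v_i/(1+\delta)$. So Lemma~\ref{lem:avg} applies to every such input, with $D=BN$. Here $\xi$ is the sum of the densities of the accepted requests. Since $\xi\le e^{O(L)}$ always, bad outcomes contribute $o(1)$ to $\Ex[\xi]$. Hence some good outcome has $\xi\ge(\mu/(1+\delta)^2-o(1))L$. For large $L$, this gives
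\[
(1-\delta)\xi\ge M:=(1-4\delta)\mu L .
\]
Fix this outcome. Let $\pi_j$ be $1-\delta$ times the density of the $j$th accepted request. Let $J$ be the first index with $\pi_1+\dots+\pi_J\ge M$, and lower $\pi_J$ so that equality holds. Densities are at least $\delta/N$, so $J=O(NL)$.

\emph{The loads have a heavy tail.} Let $Y_j$ be a sum of auxiliary independent Bernoulli variables with means $\pi_1,\dots,\pi_j$. Let $U_j(\ell)$ be the number of edges with load at least $\ell$ after $j$ acceptances. By (G2), for $\ell\ge1$,
\[
U_j(\ell)\ge(1-\pi_j)\,U_{j-1}(\ell)+\pi_j\,U_{j-1}(\ell-1)-L^2 .
\]
The numbers $m\Pr[Y_j\ge\ell]$ satisfy this recurrence with equality and without the term $L^2$. They equal $U_j(\ell)$ when $j=0$ or $\ell=0$. By induction on $j$,
\begin{equation}\label{eq:dom}
U_J(\ell)\ge m\Pr[Y_J\ge\ell]-JL^2 .
\end{equation}
Take $k=\lfloor q'M\rfloor$. Lemma~\ref{lem:tail} and Stirling's formula give
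\[
\ln\Pr[Y_J=k]\ge-M\bigl(\varphi(q')+O(\delta)\bigr)-O(\log L),
\]
where the constant in $O(\delta)$ depends only on $\alpha$. Using $M\le\mu L$ and~\eqref{eq:par}, we obtain
\[
m\Pr[Y_J\ge k]\ge N\exp\Bigl(\bigl(\mu(\varphi(q)-\varphi(q'))-O(\delta)-o(1)\bigr)L\Bigr).
\]
For small $\delta$ this is at least $Ne^{\Omega(L)}$, whereas $JL^2=O(NL^3)$. By~\eqref{eq:dom}, some edge has load at least $k$ when $L$ is large. Hence $\liminf\beta/L\ge(1-4\delta)q'\mu$. Letting $\delta\to0$ and then $q'\to q$ gives $\liminf\beta/L\ge q\mu\ge r$.
\end{proof}

\section{Discussion}\label{sec:disc}

For permanent requests, Theorem~\ref{thm:main} confines the optimal deterministic congestion to an interval of length $8$, for every ratio $\alpha\ge1$ and all $m$, $B$ and $C$. Both of our lower bounds are against the fractional optimum, which is the benchmark of~\cite{EMSS}.

The randomized picture is less complete. We have not determined the leading constant when $\ln C$ is comparable to $\ln(mB)$, and our randomized algorithm does not reach ratio exactly $1$. We do not claim that Theorems~\ref{thm:dur} and~\ref{thm:apx} are tight. Finally, our results do not address the question in~\cite{EMSS} of an efficient oracle for hose requests with tree routing.

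\begin{thebibliography}{99}
\bibitem{AAP} B.~Awerbuch, Y.~Azar, and S.~Plotkin. Throughput-competitive on-line routing. In \emph{Proc.\ FOCS}, 1993.
\bibitem{ANR} Y.~Azar, J.~Naor, and R.~Rom. The competitiveness of on-line assignments. \emph{J.\ Algorithms} 18, 1995.
\bibitem{AR} Y.~Azar and O.~Regev. Combinatorial algorithms for the unsplittable flow problem. \emph{Algorithmica} 44, 2006.
\bibitem{BGN} Y.~Bartal, R.~Gonen, and N.~Nisan. Incentive compatible multi unit combinatorial auctions. In \emph{Proc.\ TARK}, 2003.
\bibitem{BG} N.~Buchbinder and R.~Gonen. Incentive compatible multi-unit combinatorial auctions: a primal dual approach. \emph{Algorithmica} 72, 2015.
\bibitem{BN06} N.~Buchbinder and J.~Naor. Improved bounds for online routing and packing via a primal-dual approach. In \emph{Proc.\ FOCS}, 2006.
\bibitem{BN09} N.~Buchbinder and J.~Naor. Online primal-dual algorithms for covering and packing. \emph{Math.\ Oper.\ Res.} 34, 2009.
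\bibitem{ER} T.~Erlebach and M.~R\"uegg. Optimal bandwidth reservation in hose-model VPNs with multi-path routing. In \emph{Proc.\ INFOCOM}, 2004.
\bibitem{EM} G.~Even and M.~Medina. Online multi-commodity flow with high demands. arXiv:1201.5030.
\bibitem{EMSS} G.~Even, M.~Medina, G.~Schaffrath, and S.~Schmid. Competitive and deterministic embeddings of virtual networks. arXiv:1101.5221.
\bibitem{GK} N.~Garg and J.~K\"onemann. Faster and simpler algorithms for multicommodity flow and other fractional packing problems. \emph{SIAM J.\ Comput.} 37, 2007.
\bibitem{HK} Z.~Huang and A.~Kim. Welfare maximization with production costs: a primal dual approach. In \emph{Proc.\ SODA}, 2015.
\bibitem{LSTM} Y.~Li, Q.~Song, J.~Tu, and L.~Mei. Online protected in-network service routing with dedicated and shared backup. arXiv:2612.50384.
\bibitem{LPS} J.~Lorenz, K.~Panagiotou, and A.~Steger. Optimal algorithms for $k$-search with application in option pricing. \emph{Algorithmica} 55, 2009.
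\bibitem{TU} T.~Tr\"obst and R.~Udwani. Almost tight bounds for online hypergraph matching. arXiv:2402.08775.
\end{thebibliography}
\end{document}
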